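\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dists}{\mathfrak{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Look}{\mathcal{L}}
\newcommand{\rev}{\textnormal{\textsc{Rev}}}
\newcommand{\epsrev}{\textnormal{\textsc{EP-SRev}}}
\newcommand{\epbm}{\textnormal{\textsc{EP-BuyManyRev}}}
\newcommand{\cw}{\mathrm{CW}}
\newcommand{\pay}{\mathrm{pay}}

\begin{document}

\title{Buy-Many Mechanisms for Many Correlated Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single buyer and $m$ items, item pricing approximates the revenue of every buy-many mechanism within a factor of $O(\log m)$, whatever the value distribution. The known extensions to several buyers go through an ex-ante relaxation and need the buyers to be independent. We remove this assumption. Our benchmark is the class of ex-post buy-many mechanisms of Chawla, Rezvan, Teng and Tzamos, in which each buyer faces a buy-many menu determined by the other bids. For XOS buyers with an arbitrary joint distribution, we show that item prices determined by the other bids give an $O(\log m)$ approximation. This is optimal already for one buyer. For subadditive buyers we obtain a factor of $\log m\cdot(\log\log m)^{1+o(1)}$. For arbitrary monotone valuations such item prices can lose $\Omega(\sqrt m)$, but the better of item pricing and a VCG auction with a fee is again an $O(\log m)$ approximation.

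The main technical step is a prior-free item pricing mechanism for XOS buyers that makes at most one query per buyer. It earns an $\Omega(1/\log m)$ fraction of the optimal welfare, capped at $3m$ times the second-highest value for the grand bundle. The mechanism learns prices from trial sales at increasing resolutions, so that the loss from learning and the loss from extracting revenue do not multiply.
\end{abstract}

\section{Introduction}

When a buyer's values for different items are correlated, simple mechanisms achieve no finite approximation to the optimal revenue \cite{BCKW15,HN19}. Buy-many mechanisms, which let the buyer purchase as many menu options as she likes, are a way around this impossibility. Item pricing is an $O(\log m)$ approximation to the best buy-many mechanism for a single buyer and $m$ items. This was shown by Briest, Chawla, Kleinberg and Weinberg \cite{BCKW15} for a unit-demand buyer and by Chawla, Teng and Tzamos \cite{CTT19} in general. The appeal of the theorem is that it allows every monotone valuation and every distribution.

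Some of this generality is lost with several buyers. Chawla, Rezvan, Teng and Tzamos \cite{CRTT23} defined sequential, ex-post and Bayesian buy-many mechanisms, bounded all three by an ex-ante relaxation, and approximated the relaxation within $O(\log m)$ for independent unit-demand or additive buyers. They asked what happens for other valuations. Chawla, Christou, Dang, Huang, Kehne and Rezvan \cite{CCDHKR25} obtained $O(\log^2 m)$ for independent subadditive buyers, and $O(\min\{n,m^2\}\log m)$ for $n$ independent buyers with monotone valuations. Thus a theory whose purpose is to handle correlation across items still assumes that there is none across buyers. That assumption fails as soon as buyers respond to a common shock in demand.

In this paper we show that a logarithmic approximation is possible for any number of buyers, any monotone valuations and any joint distribution. We also determine, up to lower-order factors for subadditive buyers, how well item prices alone do in the absence of complements.

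\subsection*{A benchmark for correlated buyers}

Neither the ex-ante relaxation nor sequential posted pricing survives correlation. Take one item and two buyers with the same value $x\in[1,H]$, where $\Pr[x\ge t]=1/t$ for $1\le t\le H$. A second-price auction earns $1+\ln H$. Each buyer has monopoly revenue $1$, so the ex-ante relaxation and every sequential posted pricing are worth at most $2$. The relaxation is no longer an upper bound, and good prices have to depend on the other bids.

We therefore work directly with the \emph{ex-post buy-many} mechanisms of \cite{CRTT23}. In such a mechanism, the bids of the other buyers determine a buy-many menu of lotteries for each buyer. We allow this menu to be random, so that sequential buy-many mechanisms are included as well. The simple counterpart is an \emph{ex-post item pricing}: the other bids determine a price for each item, and the buyer takes a favorite bundle at those prices. An ex-post item pricing is deterministic, dominant-strategy truthful, and itself ex-post buy-many. We write $\epbm(\dists)$ and $\epsrev(\dists)$ for the optimal revenues of the two classes under a joint distribution $\dists$.

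\subsection*{Approximating the benchmark by simple mechanisms}

Our main result recovers the single-buyer bound for XOS buyers, a class that contains the unit-demand, additive and submodular valuations.

\begin{theorem}\label{thm:main}
Let $\dists$ be any joint distribution over the valuations of $n$ buyers for $m$ items. If the buyers are XOS, then
\[
\epbm(\dists)\le O(\log m)\cdot\epsrev(\dists).
\]
If they are subadditive, the same holds with the factor $O\bigl(\log m\cdot\log\log m\cdot(\log\log\log m)^2\bigr)$.
\end{theorem}

A factor of $\Omega(\log m)$ is necessary even for one additive buyer \cite{CTT19}. With complements, item prices fail for a reason that has nothing to do with correlation.

\begin{theorem}\label{thm:lower}
For infinitely many $m$ there are i.i.d.\ buyers with monotone valuations for which $\epbm(\dists)\ge\Omega(\sqrt m)\cdot\epsrev(\dists)$.
\end{theorem}

One further classical mechanism repairs this. A \emph{VCG auction with a fee} adds a common fee to the payment of every winner and maximizes welfare net of fees. The fee is set from the bids of some buyers who are excluded from the auction.

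\begin{theorem}\label{thm:general}
For any joint distribution $\dists$ over monotone valuations, either an ex-post item pricing or a VCG auction with a fee is an $O(\log m)$ approximation to $\epbm(\dists)$.
\end{theorem}

We prove Theorems~\ref{thm:main} and~\ref{thm:general} in a pointwise form. Given an ex-post buy-many mechanism, we construct a distribution over simple mechanisms that earns the stated fraction of its revenue at \emph{every} valuation profile. For independent buyers, the two theorems also hold in expectation against Bayesian buy-many mechanisms, the third model of \cite{CRTT23} (Theorem~\ref{thm:bayes}).

For independent buyers our results do not subsume those of \cite{CRTT23,CCDHKR25}. Those papers compete with the ex-ante relaxation using sequential posted prices. We compete with feasible mechanisms using prices that depend on bids.

\subsection*{Our techniques}

The proof has two parts. Let $W(v)$ be the optimal welfare at profile $v$, and let $\beta(v)$ be the second-highest value for the grand bundle. Define the \emph{capped welfare}
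\[
\cw(v)=\min\{W(v),\,3m\beta(v)\}.
\]
The first part is a multi-item form of Ronen's lookahead auction \cite{Ronen01}. Suppose that each buyer is charged, for every item, at least the highest grand-bundle value among the others. Then at most one buyer purchases anything, so the supply constraint disappears. We call this a \emph{lookahead item pricing}. The floor on prices acts like the production costs in \cite{CRTT23}, and the revenue that it forfeits is at most the capped welfare.

\begin{theorem}\label{thm:decomp}
For monotone valuations and any ex-post buy-many mechanism $\M$, there is a random lookahead item pricing $\Look$ such that at every profile $v$,
\[
\rev_\M(v)\le 2\lceil\log_2 2m\rceil\cdot\rev_\Look(v)+\cw(v).
\]
\end{theorem}

The second part, which is the harder one, collects the capped welfare without a prior.

\begin{theorem}\label{thm:priorfree}
There is a random ex-post item pricing that earns $\cw(v)/O(\log m)$ at every XOS profile $v$. There is another that earns $\cw(v)/O\bigl(\log m\cdot\log\log m\cdot(\log\log\log m)^2\bigr)$ at every subadditive profile. Both run in polynomial time and ask each buyer at most one value or demand query.
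\end{theorem}

\textbf{Price learning at increasing resolutions.} Two losses stand in the way of Theorem~\ref{thm:priorfree}. Items must be protected from buyers who would take them too cheaply. Learning prices that do this by binary search, as Assadi, Kesselheim and Singla \cite{AKS21} do for welfare, loses a power of $\log\log m$. The buyers' utility must then be turned into revenue by a random markup, which loses $\log m$. Performing one step after the other multiplies the losses.

We interleave the two steps. There are $L=O(\log m)$ relevant price scales, and stage $s$ learns prices to within $L/2^s$ scales. This loses a factor polynomial in $s$. On the other hand, stage $s$ only has to collect the utility that buyers \emph{gain} over stage $s-1$, and for this a markup over $L/2^{s-1}$ scales suffices. The product of the two losses is $O(L)$ in every stage. For the gains to telescope, each stage must preserve almost all of the utility, and a constant fraction would not be enough. We achieve this with a lopsided search rule that keeps each item cheap and unsold in almost every round.

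Theorem~\ref{thm:main} follows by running the mechanisms of Theorems~\ref{thm:decomp} and~\ref{thm:priorfree} with probability $1/2$ each, taking expectations over $\dists$, and fixing the coins. Section~\ref{sec:decomp} proves Theorem~\ref{thm:decomp}, Section~\ref{sec:item} proves Theorem~\ref{thm:priorfree}, and Section~\ref{sec:general} proves Theorems~\ref{thm:general} and~\ref{thm:lower}.

\subsection*{Further related work}

The lookahead auction \cite{Ronen01} is a $2$-approximation for one item and correlated buyers. Its $k$-bidder version was analyzed in \cite{DFK11}, and it was extended to matroids in \cite{CFK14}. The closest precedent for Theorem~\ref{thm:decomp} is Yao's Best-Guess reduction \cite{Yao15}, which treats additive buyers by offering each item only to its highest bidder. Our price floor is cruder, but it applies to all valuations.

Micali and Valiant \cite{MV08} gave a truthful VCG-based auction for arbitrary valuations that earns a logarithmic fraction of the optimal welfare without the highest buyer. The capped welfare is at least their benchmark, and Lemma~\ref{lem:vcg} is a variant of their result. Randomizing a parameter of VCG over a geometric range also appears in \cite{LS05}. Theorem~\ref{thm:priorfree} obtains such a guarantee for XOS buyers with item prices and without solving the allocation problem.

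Prior-free item pricing with limited supply was studied by Balcan, Blum and Mansour \cite{BBM08}. Given an estimate of the optimal welfare, Chakraborty, Huang and Khanna \cite{CHK09} collect an $\Omega(1/\log^2 m)$ fraction of it from subadditive buyers. They also show that pricing all items equally, with a price that may change from buyer to buyer, loses $\Omega((\log m/\log\log m)^2)$ for XOS buyers. All sales in their model are final, whereas we use trial sales. Our trial sales on random groups of buyers, with one random trial made final, and our analysis through a run that omits one buyer, are taken from \cite{AKS21}. That work builds on \cite{Dob16,AS19}; see \cite{RS26} for recent work on welfare in this line. The new ingredients here are the search rule and the telescoping over resolutions.

\section{Definitions}\label{sec:prelim}

A seller has one copy of each of $m$ items. Buyer $i\in[n]$ has a monotone valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. The profile $v=(v_1,\dots,v_n)$ is drawn from a joint distribution $\dists$, and all mechanisms are assumed measurable. A valuation is \emph{subadditive} if $v_i(S\cup S')\le v_i(S)+v_i(S')$ for all $S,S'$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. Every XOS valuation is subadditive.

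Let $V_i=v_i([m])$ and $\beta_i=\max_{k\ne i}V_k$, with $\beta_1=0$ if $n=1$. The \emph{top} buyer is the one with the largest $V_i$, with ties broken by index, and $\beta$ is her $\beta_i$. For $N\subseteq[n]$, let $W_N$ be the optimal welfare of the buyers in $N$, so that $W=W_{[n]}$.

\paragraph{Item Prices} A price vector is $p\in[0,\infty]^m$, where an infinite price marks an unavailable item. We write $p(S)=\sum_{j\in S}p_j$ and
\[
u_i(p)=\max_{S\subseteq[m]}\bigl(v_i(S)-p(S)\bigr).
\]
The function $u_i$ is nonnegative and nonincreasing. The buyer's \emph{demand} is a maximizing set of smallest cardinality, with remaining ties broken in a fixed way. Its price is $\pay_i(p)$. A demand query returns this set, and a value query returns $v_i(S)$ for a given $S$. We use the following discrete form of the scaling argument of \cite{BBM08,CTT19,CRTT23}.

\begin{lemma}\label{lem:scale}
For all price vectors $c,q$ and every integer $G\ge1$,
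\[
\sum_{k=0}^{G-1}\pay_i(c+2^kq)\ \ge\ u_i(c+q)-u_i(c+2^Gq).
\]
\end{lemma}
\begin{proof}
Let $S$ be the demand at $c+2^kq$. The buyer can still purchase $S$ at $c+2^{k+1}q$. Hence $u_i(c+2^kq)-u_i(c+2^{k+1}q)\le 2^kq(S)\le\pay_i(c+2^kq)$. Sum over $k$.
\end{proof}

\paragraph{Buy-Many Menus} A menu is a set of options $(\lambda,\pi)$, where the lottery $\lambda$ is a distribution over bundles and $\pi\ge0$ is its price. Every menu offers the empty bundle for free. Let $\lambda_j=\Pr_{S\sim\lambda}[j\in S]$. An adaptive strategy buys a sequence of options, each chosen after seeing the earlier outcomes. It receives the union of the outcomes and pays the sum of the prices. Following \cite{CTT19,CRTT23}, a menu is \emph{buy-many} if, for every valuation, some single option is at least as good as every adaptive strategy.

\paragraph{Ex-Post Buy-Many Mechanisms} Such a mechanism $\M$ assigns to each $i$ and $v_{-i}$ a distribution over buy-many menus. At profile $v$, buyer $i$ gets a menu from this distribution, pays for a best option in it, and receives a bundle $S_i$ drawn from that option's lottery. The draws of different buyers may be coupled in any way, provided that $S_1,\dots,S_n$ are always disjoint. If $\pi_i(v)$ is the expected payment of buyer $i$, then
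\begin{equation}\label{eq:ir}
\pi_i(v)\le\E[v_i(S_i)],
\end{equation}
because she could have taken the empty bundle. For any mechanism, $\rev_\M(v)$ is its expected revenue at $v$. The benchmark $\epbm(\dists)$ is the supremum of $\E_{v\sim\dists}[\rev_\M(v)]$ over ex-post buy-many mechanisms.

A sequential buy-many mechanism offers each buyer in turn a buy-many menu over the remaining items. It belongs to this class, since the distribution of the menu of buyer $i$ depends only on $v_{-i}$.

\paragraph{Ex-Post Item Pricings} An ex-post item pricing offers each buyer a price vector $p_i(v_{-i})$ and gives her a utility-maximizing bundle at those prices. The bundles must be disjoint at every profile. Our constructions always give the buyer her demand. The supremum of the expected revenue over this class is $\epsrev(\dists)$. A \emph{random} ex-post item pricing is a distribution over the class, and is therefore truthful for every outcome of its coins.

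A \emph{lookahead item pricing} gives each buyer her demand at prices that satisfy $p_{ij}(v_{-i})\ge\beta_i$ for all $i,j$. It is automatically feasible. Indeed, a nonempty demand has positive utility, so it requires $V_i>\beta_i$, and this holds for at most one buyer.

\paragraph{Bayesian Buy-Many Mechanisms} This notion is for independent buyers. Each buyer $i$ has one buy-many menu, and the allocation is feasible at every profile. Given $v_i$, the distribution of her bundle and her expected payment $\pi_i(v_i)$ form a best option of her menu.

\section{Relating Buy-Many Revenue to Capped Welfare}\label{sec:decomp}

This section allows arbitrary monotone valuations. We first show that a floor of $b$ on all item prices costs at most $2mb$ in the single-buyer theorem of \cite{CTT19}. As in \cite{CRTT23}, we scale only the part of the price above the floor. Let $\kappa=\lceil\log_2 2m\rceil$.

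\begin{lemma}\label{lem:floor}
For every buy-many menu and every $b\ge0$, there is a random price vector $p$, with all entries at least $b$, that has the following property. For every valuation $v_i$ and every best option $(\lambda,\pi)$ of $v_i$ in the menu,
\[
\pi\le 2\kappa\,\E[\pay_i(p)]+2mb.
\]
\end{lemma}
\begin{proof}
Let $q_j$ be the infimum of $\pi'/\lambda'_j$ over the options $(\lambda',\pi')$ with $\lambda'_j>0$, and let $q_j=\infty$ if there are none. Set $p=b\one+2^{-k}q$, where $k$ is uniform in $\{1,\dots,\kappa\}$. Let $U=\E_{S\sim\lambda}[v_i(S)]-\pi$ be the buyer's utility from the menu.

By repeating one option until it yields item $j$, the buyer can obtain $j$ at an expected cost arbitrarily close to $q_j$. Doing so for every $j\in S$ gives her a superset of $S$. Since the menu is buy-many, $U\ge v_i(S)-q(S)$ for every $S$. Therefore
\[
u_i(b\one+q)\le u_i(q)\le U.
\]
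Next, $\lambda_jq_j\le\pi$ whenever $\lambda_j>0$, so $\E_{S\sim\lambda}[q(S)]\le m\pi$. As $2^\kappa\ge2m$,
\[
u_i(b\one+2^{-\kappa}q)\ge\E_{S\sim\lambda}\bigl[v_i(S)-b|S|-2^{-\kappa}q(S)\bigr]\ge U+\frac\pi2-mb.
\]
Lemma~\ref{lem:scale}, applied to $b\one$ and $2^{-\kappa}q$, now gives $\kappa\,\E[\pay_i(p)]\ge\pi/2-mb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
For each buyer $i$, the pricing $\Look$ draws a menu from the distribution that $\M$ assigns to $v_{-i}$, and offers the prices of Lemma~\ref{lem:floor} with $b=\beta_i$. This is a random lookahead item pricing. Let $r_i\ge0$ be the expected payment of buyer $i$ in $\Look$ at profile $v$. Averaging the lemma over the menu gives $\pi_i(v)\le2\kappa r_i+2m\beta_i$. Hence $\pi_i(v)\le 2\kappa r_i+\min\{\pi_i(v),2m\beta_i\}$, and
\begin{equation}\label{eq:split}
\sum_i\pi_i(v)\le2\kappa\,\rev_\Look(v)+\sum_i\min\{\pi_i(v),2m\beta_i\}.
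\end{equation}
By \eqref{eq:ir} and feasibility, the last sum is at most $W$. It is also at most $3m\beta$. The top buyer contributes at most $2m\beta$. In any allocation, at most $m$ of the other buyers receive something, and each of them values her bundle at no more than $\beta$. By \eqref{eq:ir}, they contribute at most $m\beta$ together.
\end{proof}

In a Bayesian mechanism, inequality \eqref{eq:ir} holds only on average over the other buyers. A decoupling argument, given in the appendix, shows that this costs a constant factor.

\begin{theorem}\label{thm:bayes}
For independent buyers with monotone valuations and any Bayesian buy-many mechanism $\M$, there is a random lookahead item pricing $\Look$ with
\[
\E[\rev_\M(v)]\le2\kappa\,\E[\rev_\Look(v)]+6\,\E[\cw(v)].
\]
\end{theorem}

\section{Approximation via Ex-Post Item Pricing}\label{sec:item}

We now prove Theorem~\ref{thm:priorfree}. We first reduce to the case in which the seller knows the scale of the values. We then give the search rule for a single item, and finally the mechanism and its analysis.

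\subsection{Finding the scale}

A \emph{selling procedure} takes a set $N$ of buyers and a number $B>0$, and runs a truthful mechanism on $N$. It has \emph{ratio} $\alpha$ for a class of valuations if, on that class, its expected revenue is at least $\min\{W_N,3mB\}/\alpha$ whenever $W_N\ge B$.

We obtain $B$ by random sampling, as in \cite{DNS06}. Put each buyer in $N$ independently with probability $1/2$, and let $B=\max_{i\notin N}V_i$. Buyers outside $N$ receive nothing. If there are no such buyers, or if $B=0$, nothing is sold. Otherwise we run the procedure on $(N,B)$. No buyer in $N$ can affect $B$, so truthfulness is preserved, and so is the property of being a random ex-post item pricing.

\begin{lemma}\label{lem:sample}
If the procedure has ratio $\alpha$, the resulting mechanism earns at least $\cw(v)/(16\alpha)$ at every profile $v$ in the class.
\end{lemma}
\begin{proof}
We may assume that $\beta>0$ and that $V_1\ge V_2=\beta$ are the two highest values. The function $f(N)=\min\{W_N,3m\beta\}$ is monotone and subadditive on sets of buyers. Since $f(\{2\})\le f(\{1\})$, we have $\cw(v)=f([n])\le2f([n]\setminus\{2\})$.

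With probability $1/4$ we have $1\in N$ and $2\notin N$. On this event $B=\beta\le W_N$. Conditioned on it, the sets $N$ and $N'=\{1\}\cup(\{3,\dots,n\}\setminus N)$ have the same distribution, and their union is $[n]\setminus\{2\}$. The conditional expectation of $f(N)$ is therefore at least $f([n]\setminus\{2\})/2\ge\cw(v)/4$.
\end{proof}

From now on fix $N$ and $B$. Let $L$ be the smallest power of two with $2^L\ge24m^2$, so that $L\ge8$ and $L=O(\log m)$. Define a low price and a high price by
\begin{equation}\label{eq:range}
\delta=\frac{B}{8m},\qquad P=2^L\delta\ge3mB.
\end{equation}

\subsection{Keeping an item cheap and unsold}

Consider the following game for one item, with price levels $0,1,\dots,K$. In each of $R$ rounds the seller names a level, and an adversary answers ``sold'' or ``unsold''. The answers need not be consistent with any threshold, but level $K$ is never sold. At the end, let $h\le K$ be the smallest level above all the sold levels, with $h=0$ if nothing was sold. A round is \emph{good} if its level is at most $h$ and its answer is ``unsold''.

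The seller learns $h$ only at the end, yet she can make almost every round good. The proof is a weighting argument of the kind used for searching with lies \cite{RMKWS80} and for prediction with experts \cite{LW94}, with a low quantile in place of the median.

\begin{lemma}\label{lem:search}
Let $K\ge1$, $0<\varepsilon\le1$ and $R\ge16\varepsilon^{-2}\ln(K+1)$. There is a deterministic rule for naming levels under which at least $(1-\varepsilon)R$ rounds are good, against every adversary.
\end{lemma}
\begin{proof}
Let $\eta=\varepsilon/4$. Give every level weight $1$, and let $\Phi$ denote the current total weight. In each round, name the smallest level $a$ such that the levels $0,\dots,a$ have total weight at least $\eta\Phi$. Then update the weights as follows.
\begin{itemize}
\item If the answer is ``sold'', set the weights of the levels $0,\dots,a$ to zero, and multiply the other weights by $1+\eta$. The new total is at most $(1-\eta)(1+\eta)\Phi\le\Phi$.
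\item If the answer is ``unsold'', multiply the weights of the levels below $a$ by $1+\eta$. By the choice of $a$, the new total is at most $(1+\eta^2)\Phi$.
\end{itemize}
Since $\ln(K+1)\le\eta^2R$, the final total is at most $(K+1)e^{\eta^2R}\le e^{2\eta^2R}$.

The weight of $h$ is never set to zero. A round that is not good is either sold, in which case $a<h$, or unsold with $a>h$. In both cases the weight of $h$ is multiplied by $1+\eta$. If there are $t$ such rounds, then $e^{\eta t/2}\le(1+\eta)^t\le e^{2\eta^2R}$. Thus $t\le4\eta R=\varepsilon R$.
\end{proof}

The rule remains well defined if level $K$ is sold, although the guarantee then does not apply.

Different items will be good in different rounds. The next lemma says what this means for a buyer's utility, and it is the only place where XOS and subadditive buyers differ. Let $y|_U$ be the price vector that equals $y$ on $U$ and is infinite elsewhere.

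\begin{lemma}\label{lem:cover}
Let $y$ be a finite price vector and let $\varepsilon<1$. Suppose that every item lies in at least $(1-\varepsilon)R$ of the sets $U_1,\dots,U_R$. Then
\[
\frac1R\sum_{\ell=1}^R u_i(y|_{U_\ell})\ge\theta\,u_i(y),
\]
with $\theta=1-\varepsilon$ if $v_i$ is XOS, and with $\theta=1/R$ if $v_i$ is subadditive.
\end{lemma}
\begin{proof}
Let $S$ be the demand at $y$. If $v_i$ is XOS, choose an additive function $w\le v_i$ with $w(S)=v_i(S)$. Then $u_i(y)\le\sum_j(w_j-y_j)^+$, while $u_i(y|_U)\ge\sum_{j\in U}(w_j-y_j)^+$ for every $U$. Averaging over $U_1,\dots,U_R$ proves the first claim.

If $v_i$ is subadditive, we use only that the sets $U_\ell$ cover all items. Partition $S$ into sets $S_\ell\subseteq U_\ell$. Then $\sum_\ell u_i(y|_{U_\ell})\ge\sum_\ell\bigl(v_i(S_\ell)-y(S_\ell)\bigr)\ge v_i(S)-y(S)=u_i(y)$.
\end{proof}

\subsection{The selling procedure}

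The procedure runs in stages $s=1,\dots,T$. It is specified by a \emph{schedule}, which consists of integers $L=g_0\ge g_1\ge\dots\ge g_T=1$, accuracies $\varepsilon_s\in(0,1/2]$, and shares $\sigma_s>0$ with $\sum_s\sigma_s\le1/2$. Stage $s$ works with prices spaced by factors of $2^{g_s}$. Put
\[
K_s=\lceil L/g_s\rceil,\qquad R_s=\lceil16\varepsilon_s^{-2}\ln(K_s+1)\rceil,\qquad\rho_s=\sigma_s/R_s.
\]
Stage $s$ has rounds $(s,1),\dots,(s,R_s)$. A \emph{random label} equals each round $(s,\ell)$ with probability $\rho_s$. It equals $\bot$ with the remaining probability, which is at least $1/2$.

\begin{enumerate}
\item Draw a random label for each buyer in $N$, and one more random label $r^*$. For each buyer $i$ and stage $s$, draw a markup $k_{i,s}$ uniformly from $\{0,\dots,g_{s-1}-1\}$. All draws are independent.
\item If $r^*=\bot$, visit the buyers of $N$ in order of index, sell each one her demand from the remaining items at price $P$ per item, and stop.
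\item Otherwise set the price floors $z^0=\delta\one$. For $s=1,\dots,T$, do the following.
\begin{enumerate}
\item For each item, start a new copy of the rule of Lemma~\ref{lem:search} with parameters $K_s,\varepsilon_s,R_s$.
\item For $\ell=1,\dots,R_s$, run round $r=(s,\ell)$. If the rule of item $j$ names level $a$, its \emph{base price} is $c^r_j=2^{ag_s}z_j^{s-1}$. Starting with all $m$ items in stock, visit the buyers labeled $r$ in order of index. Buyer $i$ takes her demand from the remaining items at prices $2^{k_{i,s}}c^r$.

If $r=r^*$, these sales are final and the procedure stops. Otherwise they are void, and the rule of each item is told whether the item was sold.
\item Let $z_j^s$ be the maximum of $z_j^{s-1}$ and all base prices at which $j$ was sold in stage $s$.
\end{enumerate}
\end{enumerate}

Fix the coins. Each buyer is queried at most once, and the prices she sees depend only on earlier buyers. A buyer who is not visited in the final sale in effect faces infinite prices. The procedure is therefore a random ex-post item pricing.

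\begin{lemma}\label{lem:schedule}
Let $\theta_s=1-\varepsilon_s$ in the case of XOS buyers, and $\theta_s=1/R_s$ in the case of subadditive buyers. The procedure has ratio $12\Lambda/\theta$, where
\[
\Lambda=\max_{1\le s\le T}\frac{g_{s-1}R_s}{\sigma_s^2}\qquad\text{and}\qquad\theta=\prod_{s=1}^T\theta_s.
\]
\end{lemma}
\begin{proof}
Assume that $W_N\ge B$. Suppose first that $v_i(\{j\})>P$ for some $i\in N$ and some item $j$. Then Step~2 sells at least one item whenever it is run. The expected revenue is at least $P/2\ge3mB/2$, which suffices.

So assume that $v_i(\{j\})\le P$ for all $i\in N$ and all $j$. By subadditivity, dropping an item priced at $P$ or more never lowers a buyer's utility, so no demand contains such an item. In particular $u_i(P\one)=0$. Moreover, level $K_s$ has base price at least $2^L\delta=P$, so it is never sold and Lemma~\ref{lem:search} applies.

Consider the \emph{full run}, in which Step~3 is carried out to the end regardless of $r^*$. Let $X_r$ be the total price of the items sold in round $r$ of the full run. Since $r^*$ is independent of the full run, the expected revenue is at least
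\[
Q=\sum_{s=1}^TQ_s,\qquad\text{where}\quad Q_s=\rho_s\sum_{\ell=1}^{R_s}\E[X_{(s,\ell)}].
\]
Let $I$ be the set of buyers labeled $\bot$. For $0\le s\le T$ define
\[
y^s=2^{g_s}z^s\qquad\text{and}\qquad\Psi_s=\E\Bigl[\sum_{i\in I}u_i(y^s)\Bigr].
\]
Since $y^0=P\one$, we have $\Psi_0=0$. We will bound the growth of $\Psi_s$ by the revenue of stage $s$, and then compare $\Psi_T$ with the welfare.

\medskip\noindent\emph{The revenue of one round.}
Fix a round $r=(s,\ell)$. For every buyer $i\in N$, whatever her label, let $p^{i,r}$ be the vector $c^r$ with an infinite price on each item sold in round $r$ to a buyer of smaller index. Set
\[
\Delta_{i,r}=u_i(p^{i,r})-u_i(2^{g_{s-1}}p^{i,r})\ge0.
\]
Fix the labels and markups of all buyers other than $i$. If $i$ is labeled $r$ or $\bot$, she takes no part in the run before her position in round $r$. So $p^{i,r}$ is the same vector in these two cases, and it does not depend on her markups. If she is labeled $r$, her payment in the round is $\pay_i(2^{k_{i,s}}p^{i,r})$. By Lemma~\ref{lem:scale}, its average over $k_{i,s}$ is at least $\Delta_{i,r}/g_{s-1}$. She has label $r$ with probability $\rho_s$, so
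\begin{equation}\label{eq:round}
\E[X_r]\ \ge\ \frac{\rho_s}{g_{s-1}}\sum_{i\in N}\E[\Delta_{i,r}\mid i\in I]\ \ge\ \frac{\rho_s}{g_{s-1}}\,\E\Bigl[\sum_{i\in I}\Delta_{i,r}\Bigr].
\end{equation}
The second inequality uses $\Delta_{i,r}\ge0$.

\medskip\noindent\emph{The revenue of one stage.}
Fix any outcome of the full run and a stage $s$. Every base price vector of the stage is at least $z^{s-1}$. Hence $2^{g_{s-1}}p^{i,r}\ge y^{s-1}$ for each of its rounds $r$, and
\begin{equation}\label{eq:upper}
u_i(2^{g_{s-1}}p^{i,r})\le u_i(y^{s-1}).
\end{equation}
Next consider the level $h$ at the end of the game for item $j$ in this stage. Its base price is $2^{g_s}z^s_j$ if $j$ was sold during the stage, and $z_j^{s-1}=z_j^s$ otherwise. In both cases it is at most $y_j^s$.

Let $U_\ell$ be the set of items for which round $(s,\ell)$ is good. These items stay unsold throughout the round, and their base prices are at most their entries in $y^s$. Thus $p^{i,(s,\ell)}\le y^s|_{U_\ell}$ for every buyer $i$. By Lemma~\ref{lem:search}, each item lies in at least $(1-\varepsilon_s)R_s$ of the sets $U_\ell$. Lemma~\ref{lem:cover} and \eqref{eq:upper} give
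\[
\sum_{\ell=1}^{R_s}\Delta_{i,(s,\ell)}\ \ge\ R_s\bigl(\theta_s\,u_i(y^s)-u_i(y^{s-1})\bigr).
\]
Sum this over $i\in I$, take expectations, and apply \eqref{eq:round}. We obtain
\[
Q_s\ \ge\ \frac{\rho_s^2R_s}{g_{s-1}}\,(\theta_s\Psi_s-\Psi_{s-1})\ =\ \frac{\sigma_s^2}{g_{s-1}R_s}\,(\theta_s\Psi_s-\Psi_{s-1}).
\]
Since $Q_s\ge0$, it follows that $\theta_s\Psi_s-\Psi_{s-1}\le\Lambda Q_s$. Multiply by $\theta_1\cdots\theta_{s-1}\le1$ and sum over $s$. The left side telescopes, and $\Psi_0=0$, so
\begin{equation}\label{eq:tele}
\theta\,\Psi_T\le\Lambda Q.
\end{equation}

\medskip\noindent\emph{Comparison with the welfare.}
Each $z_j^T$ is either $\delta$ or a base price at which $j$ was sold in some round. Markups only raise prices, so $z^T([m])\le m\delta+\sum_rX_r$. As $1/\rho_s=R_s/\sigma_s\le\Lambda$, this gives
\[
\E\bigl[z^T([m])\bigr]\le m\delta+\sum_sQ_s/\rho_s\le B/8+\Lambda Q.
\]
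Let $(O_i)_{i\in N}$ be an optimal allocation. Since $y^T=2z^T$, we have $u_i(y^T)\ge v_i(O_i)-2z^T(O_i)$. The sets $O_i$ are disjoint, and each buyer lies in $I$ with probability at least $1/2$. Using $B\le W_N$,
\[
\Psi_T\ \ge\ \frac{W_N}{2}-2\,\E\bigl[z^T([m])\bigr]\ \ge\ \frac{W_N}{4}-2\Lambda Q.
\]
Together with \eqref{eq:tele}, this yields $W_N/4\le\Lambda Q/\theta+2\Lambda Q\le3\Lambda Q/\theta$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priorfree}}

\begin{proof}[Proof of Theorem~\ref{thm:priorfree}]
By Lemmas~\ref{lem:sample} and~\ref{lem:schedule}, it suffices to choose schedules for which $\Lambda/\theta$ is small.

For XOS buyers, take
\[
T=\log_2L,\qquad g_s=L/2^s,\qquad\varepsilon_s=\sigma_s=\frac1{4s^2}.
\]
The shares sum to less than $\pi^2/24<1/2$. For the same reason, $\theta\ge1-\sum_s\varepsilon_s\ge1/2$. We have $K_s=2^s$ and $R_s=O(s^5)$, so
\[
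\Lambda=\max_s\,O\bigl(L\,2^{-s}s^9\bigr)=O(L).
\]
The ratio is $O(L)=O(\log m)$.

For subadditive buyers, take $T=2$, $g_1=\lceil L/\log_2L\rceil$, $g_2=1$, $\varepsilon_1=\varepsilon_2=1/2$ and $\sigma_1=\sigma_2=1/4$. Then $K_1\le\log_2L$ and $K_2=L$, so $R_1=O(\log\log L)$ and $R_2=O(\log L)$. Hence $\Lambda=16\max\{LR_1,g_1R_2\}=O(LR_1)$ and $1/\theta=R_1R_2$. The ratio is
\[
O(LR_1^2R_2)=O\bigl(\log m\cdot\log\log m\cdot(\log\log\log m)^2\bigr).
\]

In both mechanisms, a buyer outside $N$ answers one value query and a buyer in $N$ answers at most one demand query. The numbers of rounds and levels are at most polylogarithmic in $m$, so the running time is polynomial.
\end{proof}

The XOS bound of Theorem~\ref{thm:priorfree} cannot be improved. Let $v_1(S)=\sum_{t=1}^{|S|}1/t$, as in \cite{BBM08}, and add a second buyer who values every nonempty bundle at $1$. Then $\cw(v)\ge\ln m$. If the first buyer takes $t$ items at item prices, each of them costs at most $1/t$. Every ex-post item pricing therefore earns at most $2$.

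\section{Approximation for Arbitrary Valuations}\label{sec:general}

Theorem~\ref{thm:decomp} and Lemma~\ref{lem:sample} hold for all monotone valuations. To prove Theorem~\ref{thm:general}, we only need another selling procedure. We then show that item prices cannot take its place.

\subsection{Proof of Theorem~\ref{thm:general}}

Given a fee $F>0$, let $\tilde v_i(S)=v_i(S)-F$ for $S\ne\emptyset$, and let $\tilde v_i(\emptyset)=0$. The \emph{VCG auction with fee $F$} on $N$ chooses disjoint bundles that maximize $\sum_{i\in N}\tilde v_i(S_i)$. Each buyer makes her Clarke pivot payment with respect to $\tilde v$, and each buyer with a nonempty bundle pays $F$ in addition. A buyer's utility equals her utility in the VCG mechanism for $\tilde v$, so the auction is truthful and individually rational. Pivot payments are nonnegative, so each winner pays at least $F$.

\begin{lemma}\label{lem:vcg}
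With $\delta$ and $L$ as in \eqref{eq:range}, draw $k$ uniformly from $\{0,\dots,L\}$ and run the VCG auction with fee $2^k\delta$. This procedure has ratio $2(L+1)$ for monotone valuations.
\end{lemma}
\begin{proof}
Assume that $W_N\ge B$. Let $Z(F)\ge0$ be the optimal value of $\sum_i\tilde v_i(S_i)$ for fee $F$. If $Z(P)>0$, then the auction with fee $P=2^L\delta$ has a winner and earns at least $P\ge3mB$, which suffices.

Suppose that $Z(P)=0$. If the auction with fee $F$ has $t$ winners, the same allocation shows that $Z(2F)\ge Z(F)-tF$. The revenue at fee $F$ is therefore at least $Z(F)-Z(2F)$. Summing over $k=0,\dots,L-1$ gives total revenue at least $Z(\delta)$. An optimal allocation has at most $m$ winners, so $Z(\delta)\ge W_N-m\delta\ge W_N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\M$ be an ex-post buy-many mechanism. By Lemmas~\ref{lem:sample} and~\ref{lem:vcg}, a random VCG auction with a fee earns at least $\cw(v)/(32(L+1))$ at every profile. Run this auction or the pricing $\Look$ of Theorem~\ref{thm:decomp}, with probability $1/2$ each. The revenue is $\rev_\M(v)/O(\log m)$ at every profile. Now take expectations over $\dists$ and fix the coins.
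\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

A gap of $\Omega(\sqrt m)$ between the ex-ante relaxation and sequential item pricing appears in \cite{CCDHKR25}. We need a gap between a feasible mechanism and prices that may depend on all the other bids.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k\ge7$, and arrange $m=k^2$ items in a square grid. For $a\in[k]$, the $a$-th \emph{cross} is the union of row $a$ and column $a$. Any two crosses intersect, and each item lies in at most two crosses.

There are $n=k+1$ independent buyers. Each is \emph{large} with probability $1/n$ and \emph{small} otherwise. A large buyer has value $1$ for the grand bundle and $0$ for every other bundle. A small buyer has value $3/k$ for any bundle that contains a cross and $0$ for every other bundle.

Offering the grand bundle at price $1/2$ to the buyers in turn is a sequential buy-many mechanism. Only large buyers accept, so it earns at least $(1-1/e)/2$.

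Now fix an ex-post item pricing. At most one buyer receives a cross, so the small buyers together pay at most $3/k$. Call buyer $i$ \emph{open} if the entries of $p_i(v_{-i})$ sum to at most $1$. This event is independent of her own type. An open buyer can buy some cross for at most $2/k$, so if she is small she receives a cross. Hence at most one buyer is both open and small, and
\[
\Bigl(1-\frac1n\Bigr)\sum_i\Pr[i\text{ is open}]\le1.
\]
A large buyer pays at most $1$, and she pays nothing unless she is open. The expected revenue from large buyers is thus at most $\frac1n\sum_i\Pr[i\text{ is open}]\le\frac1{n-1}=\frac1k$. In total, $\epsrev(\dists)\le4/k=4/\sqrt m$.
\end{proof}

\section{Discussion}

\textbf{Where the Constraint and the Prior Are Used.} The buy-many constraint enters only through Lemma~\ref{lem:floor}, and only the lookahead pricing depends on the benchmark mechanism. At profiles where the top buyer's grand-bundle value is at most $2m\beta$, the capped welfare equals the optimal welfare. At such profiles our prior-free mechanisms compete with every ex-post individually rational mechanism, whether or not it is buy-many.

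\medskip\noindent\textbf{Limitations and Open Questions.} For subadditive buyers, a factor of $(\log\log m)^{1+o(1)}$ separates our bound for item pricing from the single-buyer lower bound. The constant in the XOS bound is large, and we have not tried to reduce it. A VCG auction with a fee need not be buy-many, so it remains open whether deterministic ex-post buy-many mechanisms are within a polylogarithmic factor of randomized ones for all monotone valuations. Finally, Theorems~\ref{thm:main} and~\ref{thm:general} are existence results. We do not claim that good lookahead prices can be computed efficiently from the prior, or that the VCG auction can be run efficiently.

\appendix
\section{Proof of Theorem~\ref{thm:bayes}}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $\Look$ apply Lemma~\ref{lem:floor} to the menu of each buyer $i$, with $b=\beta_i$. The derivation of \eqref{eq:split} is unchanged when $\pi_i(v)$ is replaced by the interim payment $\pi_i(v_i)$. It therefore suffices to show that
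\[
\E\Bigl[\sum_i\min\{\pi_i(v_i),2m\beta_i\}\Bigr]\le6\,\E[\cw(v)].
\]
This is trivial for $n=1$, so let $n\ge2$. Let $S_i$ be the bundle that $\M$ gives to buyer $i$, and define
\[
t_i=\Pr[i\text{ is top}\mid v_i],\qquad a_i=\E\bigl[v_i(S_i)\cdot\one[i\text{ is not top}]\mid v_i\bigr].
\]
Since the empty bundle is on the menu, $\pi_i(v_i)\le\E[v_i(S_i)\mid v_i]$. This is at most $V_i$, and it is also at most $a_i+t_iV_i$. Hence, at every profile,
\[
\min\{\pi_i(v_i),2m\beta_i\}\ \le\ \one[i\text{ is top}]\min\{V_i,2m\beta\}\ +\ a_i\ +\ \one[i\text{ is not top}]\,t_iV_i.
\]
We sum over $i$ and bound the three terms in turn.

The first sum is at most $\cw(v)$, because $V_i\le W$. The expectation of the second sum is the expected welfare that $\M$ gives to the buyers other than the top one. At every profile that welfare is at most $\min\{W,m\beta\}\le\cw(v)$.

For the third sum, let $v'$ be an independent copy of $v$, with grand-bundle values $V'_k$. The term of buyer $i$ has expectation $\E[V_it_i(1-t_i)]$. Since the buyers are independent, this equals
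\[
\E\bigl[V_i\cdot\one[i\text{ is top in }v]\cdot\one[i\text{ is not top in }(v_i,v'_{-i})]\bigr].
\]
Only one buyer $i$ is top in $v$. If she is not top in $(v_i,v'_{-i})$, then $V_i\le V'_k$ for some $k\ne i$. The third sum therefore has expectation at most $\E[Y]$, where $Y=\max_{i\ne k}\min\{V_i,V'_k\}$.

Form a hybrid profile by taking each buyer's valuation from $v$ or from $v'$, independently and with equal probability. The hybrid has distribution $\dists$. Given $v$ and $v'$, let $(i,k)$ attain the maximum in $Y$. With probability $1/4$ the hybrid contains both $v_i$ and $v'_k$, and then its second-highest grand-bundle value is at least $Y$. Thus $\E[Y]\le4\,\E[\beta]\le4\,\E[\cw(v)]$. Adding the three bounds completes the proof.
\end{proof}

\end{document}
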